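# Eliminating τ-cycles from feature transition systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient minimization of a labeled transition system modulo branching bisimulation begins by contracting its τ-cycles, which never enlarges the system. We ask what this step costs for a feature transition system (FTS), where the cycles depend on the product. Modulo coherent branching feature bisimulation the step can be impossible. Modulo branching feature bisimulation it is always possible. For an FTS with $m$ transitions and $k$ visible actions, $2\le k\le m$, making every product free of τ-cycles takes
$$\Theta\Big(\frac{mk}{\log k}\,\log\frac{2m}{k}\Big)$$
transitions in the worst case, when states and feature expressions may be added freely. If the length of the feature expressions is counted, a polynomial bound exists if and only if directed reachability has Boolean formulas of polynomial size. For feature expressions in disjunctive or conjunctive normal form no polynomial bound exists.

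## 1 Introduction

Reduction modulo branching bisimulation [10] is a standard way to shrink a model before it is verified. The algorithm of Groote & Vaandrager [11] and its successors, such as [15], first contract every cycle of silent steps. Afterwards, each equivalence class has a bottom state, which performs the visible actions of the class directly. For a labeled transition system (LTS) this preprocessing takes linear time and adds neither states nor transitions.

A feature transition system [7] describes all products of a software product line at once, by guarding its transitions with feature expressions. Belder, ter Beek & De Vink [3] introduced branching feature bisimulation for FTS, together with a coherent variant for use in minimization. They observed that, for an FTS, having few states and having few transitions are different goals. They also suggested carrying the optimizations of [11] over to the family level. This leads to a prior question, which we study here: *does an FTS have a small equivalent in which no product has a τ-cycle?* The difficulty is that one set of guarded transitions may form quite different cycles in different products.

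For the coherent equivalence there may be no such FTS at all, as a two-state example shows. For branching feature bisimilarity one always exists, and our main result determines its worst-case number of transitions up to an absolute constant, simultaneously in the number $m$ of transitions and the number $k$ of visible actions (Theorem 13). The answer is $\Theta(m\log m)$ for a fixed alphabet with at least two actions, $\Theta(mk)$ for $k=m^{\varepsilon}$ with fixed $0<\varepsilon<1$, and $\Theta(m^2/\log m)$ for unrestricted alphabets. The lower bound uses only $O(\log m)$ features, and holds whatever states and feature expressions the new FTS has.

Next we count the length of the feature expressions. Contracting cycles in the obvious way puts reachability conditions into the guards. One might hope to avoid this by evaluating these conditions with extra states and silent steps. We show that this saves at most a polynomial amount: the worst-case size of the result is polynomially related to the formula size of directed reachability (Theorem 15).

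Product-dependent strongly connected components have been studied algorithmically, for FTS by Olaechea et al. [17] and for edge-colored graphs by Beneš et al. [4]. These algorithms return a symbolic description of the components, rather than an equivalent FTS. Minimality of quotients in both states and transitions is studied for single LTS in [8]. The closest lower bound known to us is that of Hromkovič & Schnitger [14]: over a growing alphabet, removing *all* ε-transitions from a nondeterministic automaton can increase the number of transitions almost quadratically. Removing only the ε-cycles of an automaton is free, so the blow-up found here has a different cause, viz. variability. We know of no earlier bounds for the present problem. Our proofs use classical tools, namely expander walks, switching networks and the degree counting familiar from universal graphs, which we credit where they occur.

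The paper is organized as follows. Sections 2 and 3 treat τ-cycles in LTS and in FTS, and settle the coherent case. Sections 4 and 5 prove the lower and the upper bound on the number of transitions. Section 6 deals with the length of feature expressions, and Section 7 concludes.

## 2 τ-cycles in labeled transition systems

All systems in this paper are finite, logarithms have base 2, and $[n]=\{1,\dots,n\}$. An LTS has an initial state and transitions labeled by visible actions or by the silent action $\tau$. We write $s\Rightarrow s'$ if a possibly empty path of τ-transitions leads from $s$ to $s'$.

**Definition 1.**

(a) A symmetric relation $R$ on states is a *branching bisimulation* if, whenever $R(s,t)$ and $s\xrightarrow{\alpha}s'$, there are $\hat t,t'$ with $t\Rightarrow\hat t$, $R(s,\hat t)$ and $R(s',t')$, such that either $\hat t\xrightarrow{\alpha}t'$, or $\alpha=\tau$ and $\hat t=t'$. We write $s\simeq_b t$ if some branching bisimulation relates $s$ and $t$. Two LTS are branching bisimilar if their initial states are.

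(b) A *component* is a maximal set $C$ of states such that $s\Rightarrow t$ for all $s,t\in C$. An *exit* of $C$ is a transition with source in $C$ that is visible or has its target outside $C$.

(c) The *contraction* of an LTS has the components as states, and starts in the component of the initial state. It has a transition $C\xrightarrow{\alpha}C'$ if an exit of $C$ with label $\alpha$ has its target in $C'$.

(d) An LTS is *divergence-free* if it has no reachable τ-cycle. Self-loops count as cycles.

The relation $\simeq_b$ is an equivalence and is itself a branching bisimulation [2, 10]. Relating each state to its component gives a branching bisimulation between an LTS and its contraction, and the contraction has no τ-cycles. In particular, the states of a component are branching bisimilar.

Our lower bounds rest on the standard property of bottom states, which we use in the following form.

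**Lemma 2.** *Let $L$ and $L'$ be branching bisimilar LTS, with $L'$ divergence-free, and let $C$ be a reachable component of $L$. Then $L'$ has a state $q$, branching bisimilar to the states of $C$, such that for every visible exit $s\xrightarrow{a}t$ of $C$ there is a transition $q\xrightarrow{a}q'$ with $q'\simeq_b t$.*

*Proof.* Let $Q$ be the set of reachable states of $L'$ that are branching bisimilar to the states of $C$. By matching a path to $C$ step by step, we see that $Q\neq\emptyset$. As $L'$ is finite and divergence-free, some $q\in Q$ has no non-empty τ-path to a state of $Q$. A visible exit $s\xrightarrow{a}t$ is matched by $q\Rightarrow\hat q\xrightarrow{a}q'$ with $\hat q\simeq_b s$ and $q'\simeq_b t$. Then $\hat q\in Q$, hence $\hat q=q$. ∎

We call such a state $q$ a *bottom state for $C$*.

## 3 τ-cycles in feature transition systems

Let $\mathcal F$ be a finite set of features and $\mathcal P\subseteq 2^{\mathcal F}$ a set of products. A feature expression is a Boolean formula over $\mathcal F$. We write $P\models\varphi$ if the product $P$ satisfies $\varphi$.

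**Definition 3.**

(a) An *FTS* is a triple $\mathcal S=(S,\theta,s_*)$, where $S$ is a set of states, $s_*\in S$ is the initial state, and $\theta$ assigns a feature expression to each triple $(s,\alpha,t)$ of a state, an action and a state. The triple is a *transition*, with *guard* $\psi=\theta(s,\alpha,t)$, if some product satisfies $\psi$. Notation $s\xrightarrow{\alpha|\psi}t$. On all other triples we take $\theta$ to be *false*.

(b) The *projection* $\mathcal S_P$ is the LTS on $S$, with initial state $s_*$, that has the transitions whose guards $P$ satisfies. The FTS is *divergence-free* if all its projections are.

(c) A *branching feature bisimulation* between $\mathcal S$ and $\mathcal T=(Q,\theta',q_*)$ is a set $R$ of triples $(s,\varphi,q)$, with $s\in S$ and $q\in Q$, that contains $(s_*,\mathit{true},q_*)$ and has the following property. For every product $P$, the symmetric closure of
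$$R_P=\{(s,q)\mid (s,\varphi,q)\in R\text{ for some }\varphi\text{ with }P\models\varphi\}$$
is a branching bisimulation between $\mathcal S_P$ and $\mathcal T_P$. If such an $R$ exists, we call $\mathcal S$ and $\mathcal T$ *equivalent*.

(d) The relation $R$ is *coherent* if, for each $(s,\varphi,q)\in R$, every product $P$ for which $s$ is reachable in $\mathcal S_P$ satisfies $\varphi$.

Part (c) restates the transfer condition of [3] product by product; see the proof of Theorem 6 there. By that theorem, $\mathcal S$ and $\mathcal T$ are equivalent iff $\mathcal S_P$ and $\mathcal T_P$ are branching bisimilar for all $P\in\mathcal P$.

As an example, take the products $\emptyset$ and $\{f\}$, and let $\mathcal S_0$ be the FTS with initial state $s$ and transitions
$$s\xrightarrow{\tau|f}t,\qquad t\xrightarrow{\tau|f}s,\qquad s\xrightarrow{a|\mathit{true}}t .$$
It is equivalent to the FTS with transitions $s\xrightarrow{a|f}s$ and $s\xrightarrow{a|\neg f}t$, which has no silent steps. This simplification cannot be made coherently.

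**Theorem 4.** *There is no coherent branching feature bisimulation between $\mathcal S_0$ and a divergence-free FTS.*

*Proof.* Let $R$ be a coherent branching feature bisimulation between $\mathcal S_0$ and $\mathcal T$. Both products reach both states of $\mathcal S_0$, so $R_\emptyset=R_{\{f\}}$. For the product $\emptyset$ the states $s$ and $t$ are not branching bisimilar. Hence no state of $\mathcal T$ is related to both.

Now consider the product $\{f\}$. If $q$ is related to $s$, then matching $s\xrightarrow{\tau}t$ gives $q\Rightarrow q'$ with $q'$ related to $t$. As $q'\ne q$, this path is non-empty. The same holds with $s$ and $t$ exchanged. Thus $\mathcal T_{\{f\}}$ has an infinite τ-path from its initial state, and so a reachable τ-cycle. ∎

From now on we do not require coherence. Then every FTS has a divergence-free equivalent, obtained by contracting each projection separately and guarding each resulting transition by the products that use it.

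**Definition 5.** For $2\le k\le m$, let $\mathit{tr}(m,k)$ be the least number such that every FTS with at most $m$ transitions and at most $k$ visible actions, over any features and products, has a divergence-free equivalent with at most $\mathit{tr}(m,k)$ transitions.

## 4 A lower bound on the number of transitions

We construct an FTS whose components follow random walks in an expander. A bottom state has to offer all actions along such a walk. A state that offers few actions can do so for only a small fraction of the products.

We use the following fact. There is a constant $D$ such that, for every perfect square $w$, there are permutations $\pi_1,\dots,\pi_D$ of $[w]$ for which the matrix $W(v,v')=|\{d\mid\pi_d(v)=v'\}|/D$ satisfies $\|W-J\|\le 1/4$. Here $J$ has all entries $1/w$, and the norm is the spectral norm. A fixed power of the expanders of [9] will do; see also [13, Section 8].

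For a sequence $\mathbf d\in[D]^{\ell-1}$ and $v\in[w]$, the *thread* of $\mathbf d$ from $v$ is the set $\{(i,v_i)\mid i\in[\ell]\}$, where $v_1=v$ and $v_{i+1}=\pi_{d_i}(v_i)$. The $w$ threads of $\mathbf d$ partition $[\ell]\times[w]$. The next lemma is a form of the expander walk bound of [1].

**Lemma 6.** *Let $B\subseteq[\ell]\times[w]$ with $|B|\le\ell w/8$. For uniformly random $\mathbf d$ and $v$, the thread of $\mathbf d$ from $v$ lies in $B$ with probability at most $2^{1-\ell}$.*

*Proof.* We may assume $\ell\ge2$. Let $\Pi_i$ be the coordinate projection onto $\{v\mid(i,v)\in B\}$, and let $\beta_i$ be the density of this set in $[w]$. With $x$ the constant unit vector, the probability equals
$$x^{\mathsf T}(\Pi_1W\Pi_2)(\Pi_2W\Pi_3)\cdots(\Pi_{\ell-1}W\Pi_\ell)\,x .$$
Writing $W=J+(W-J)$ gives $\|\Pi_iW\Pi_{i+1}\|\le\sqrt{\beta_i\beta_{i+1}}+1/4$. Moreover,
$$\sum_{i<\ell}\sqrt{\beta_i\beta_{i+1}}\le\sum_i\beta_i\le\frac{\ell}{8}\le\frac{\ell-1}{4}.$$
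So the $\ell-1$ norms have arithmetic mean at most $1/2$, and their product is at most $2^{1-\ell}$. ∎

Let $w$ be a perfect square, $\ell=1+\lceil2\log w\rceil$, and $b=2^r$ with $r\ge0$. The FTS $\mathcal S_{w,b}$ has features $f_{i,d}$ for $1\le i<\ell$ and $d\in[D]$, and $g_j$ for $0\le j<r$. Every set of features is a product. The states are $s_*$, $e_z$ and $(i,v,z)$, for $i\in[\ell]$, $v\in[w]$ and $0\le z<b$. The transitions are as follows.

- With guard *true*: $s_*\xrightarrow{c}(1,v,z)$ and $(i,v,z)\xrightarrow{a_{i,v}}e_z$, and $e_z\xrightarrow{c}e_{z-1}$ for $z\ge1$.
- τ-transitions in both directions between $(i,v,z)$ and $(i+1,v',z)$, with guard $\bigvee\{f_{i,d}\mid\pi_d(v)=v'\}$, provided this disjunction is non-empty.
- τ-transitions in both directions between $(i,v,z-1)$ and $(i,v,z)$ for $z\ge1$, with guard $g_j$, where $2^j$ is the largest power of two dividing $z$.

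There are $\ell w+1$ visible actions and at most $E\ell wb$ transitions, where $E=2D+5$.

**Lemma 7.** *Every divergence-free FTS $\mathcal T$ equivalent to $\mathcal S_{w,b}$ has at least $(r+1)\,\ell w^2b/32$ transitions.*

*Proof.* For a state $q$ of $\mathcal T$ and $0\le j\le r$, let $B_j(q)$ be the set of pairs $(i,v)$ such that $q$ has at least $2^j$ outgoing transitions labeled $a_{i,v}$. Guards are ignored in this count. The powers of two not exceeding a number $x$ sum to at most $2x$. Hence the number of transitions of $\mathcal T$ is at least
$$\frac12\sum_{j=0}^r2^j\sum_q|B_j(q)| . \tag{1}$$
Fix $j$ and put $h=wb/2^j$. We show that
$$\sum_q|B_j(q)|\ge \ell wh/16 . \tag{2}$$
Substituting (2) into (1) then proves the lemma.

For $\mathbf d\in[D]^{\ell-1}$, consider the product $\{g_0,\dots,g_{j-1}\}\cup\{f_{i,d_i}\mid i<\ell\}$. In its projection the states $(i,v,z)$ form $h$ components, all reachable. Each is of the form $X\times I$, where $X$ is a thread of $\mathbf d$ and $I$ is one of the $b/2^j$ consecutive intervals of length $2^j$ that partition $\{0,\dots,b-1\}$.

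The states $e_z$ are pairwise non-bisimilar, since $e_z$ can perform exactly $z$ steps. No τ-transition leaves $X\times I$, and its visible exits determine both $X$ and, through their targets, $I$. So the $h$ components are pairwise non-bisimilar, and Lemma 2 gives $h$ distinct bottom states. For each $(i,v)\in X$, the bottom state $q$ for $X\times I$ has an $a_{i,v}$-successor bisimilar to $e_z$ for every $z\in I$. Therefore $X\subseteq B_j(q)$. We conclude that, for every $\mathbf d$, there are at least $h$ states $q$ for which $B_j(q)$ contains a thread of $\mathbf d$.

Call $q$ *wide* if $|B_j(q)|>\ell w/8$, and *narrow* otherwise. If at least $h/2$ states are wide, (2) follows. Otherwise, let $N$ be the set of narrow states $q$ for which $B_j(q)$ contains a thread of some sequence. For every $\mathbf d$, at least $h/2$ states $q\in N$ have a thread of $\mathbf d$ in $B_j(q)$. By Lemma 6, a given narrow state has this property for a fraction of at most $w\cdot2^{1-\ell}\le1/w$ of all $\mathbf d$. Averaging over $\mathbf d$ yields $|N|\ge wh/2$. Since $|B_j(q)|\ge\ell$ for $q\in N$, (2) follows again. ∎

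The summation over $j$ is the degree counting used for graphs that contain all small trees [6]. The expander supplies the additional factor $w$ at every scale.

**Theorem 8.** *For $2\le k\le m$ we have $\mathit{tr}(m,k)=\Omega\big(\frac{mk}{\log k}\log\frac{2m}{k}\big)$. This is witnessed by FTS with $O(\log m)$ features, no constraints on the products, and guards that are true or disjunctions of features.*

*Proof.* For $m<E$ a single visible transition is a witness, so let $m\ge E$. Put $k'=\min\{k-1,\lfloor m/E\rfloor\}$. Then $k'\ge1$ and $k'\ge k/(2E)$. Let $w$ be the largest perfect square with $\ell w\le k'$, where $\ell=1+\lceil2\log w\rceil$. Passing to the next square multiplies $\ell w$ by at most 20, so $\ell w\ge k'/20$. Since $\ell\le4\log k$, we have $w=\Omega(k/\log k)$.

Let $b=2^r$ be the largest power of two with $E\ell wb\le m$. Then $\ell wb>m/(2E)$, and
$$r+1\ge\max\{1,\log(m/(Ek))\}=\Omega(\log(2m/k)).$$
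The FTS $\mathcal S_{w,b}$ has at most $m$ transitions, at most $k$ visible actions and $D(\ell-1)+r=O(\log m)$ features. Now apply Lemma 7. ∎

## 5 A matching upper bound

Our divergence-free FTS will consist of a fixed supply of states, which each product allocates to its components, and a network of silent steps that leads every exit to the right state. We first describe the network. It is the classical generalized connector [20] run backwards, placed between two superconcentrators.

In a *network*, i.e. an acyclic directed graph with designated inputs and outputs, the inputs have no incoming edges and the outputs have no outgoing edges. We use two known kinds.

- A *superconcentrator* with $N$ inputs and $N$ outputs connects any set of inputs to any equally large set of outputs by vertex-disjoint paths, in some order. There are superconcentrators with $O(N)$ edges [18, 21].
- A *permutation network* with $h$ inputs and $h$ outputs realizes every prescribed bijection by vertex-disjoint paths. There are permutation networks with $O(h\log h)$ edges [5].

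**Lemma 9.** *For $N\geq1$ and $h\ge2$ there is a network with at least $N$ inputs, at least $N$ outputs and $O(N+h\log h)$ edges, with the following property. For every map $\phi$ from at most $h$ inputs to outputs, one can select a path from each $x$ in the domain to $\phi(x)$ such that every node has at most one outgoing edge on the selected paths.*

*Proof.* Take two superconcentrators with $\max\{N,h\}$ inputs and two permutation networks with $h$ inputs. Identify $h$ outputs of the first superconcentrator with the inputs of the first permutation network. Identify the outputs $y_1,\dots,y_h$ of the latter with the inputs of the second permutation network, and add the edges $y_i\to y_{i+1}$. Finally, identify the outputs of the second permutation network with $h$ inputs of the second superconcentrator.

Given $\phi$, use the first two networks to route its domain disjointly to the nodes $y_i$, so that inputs with the same image arrive at a run of consecutive nodes. Follow the added edges to the last node of each run. In the second superconcentrator, select disjoint paths to the image of $\phi$ from equally many of its $h$ identified inputs. The second permutation network then connects the last node of each run to the start of the appropriate path. ∎

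For the rest of this section, fix an FTS $\mathcal S$ with at most $m$ transitions and at most $k$ visible actions. After deleting the states that no product reaches, it has at most $m+1$ states. Let $A$ be a set of $K=k+1$ actions containing $\tau$ and the actions of $\mathcal S$, and let $m_\alpha$ be the number of transitions labeled $\alpha$. Vectors in $\mathbb N^A$ are compared entrywise, and $|p|$ is the sum of the entries of $p$.

For a component $C$ of $\mathcal S_P$, let $c_C(\alpha)$ be the number of its exits labeled $\alpha$. The *weight* of $C$ is the number of transitions of $\mathcal S$ with source in $C$, whether or not $P$ satisfies their guards. Thus $|c_C|$ is at most the weight of $C$. For a fixed product, the weights sum to at most $m$, and $\sum_Cc_C(\alpha)\le m_\alpha$.

A *stock* is a list of vectors $p\in\mathbb N^A$, and its *cost* is $\sum_p(1+|p|)$. It *serves* a set of components if these can be assigned distinct members of the list, each $C$ receiving a vector $p\ge c_C$.

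**Lemma 10.** *If a stock of cost $M$ serves the components of $\mathcal S_P$ for every product $P$, then $\mathcal S$ has a divergence-free equivalent with $O(M+m\log m)$ transitions.*

*Proof.* Take the network of Lemma 9 with $N=M+1$ and $h=m+1$. Its nodes are the states of $\mathcal T$, and its edges are labeled $\tau$. For each member $p$ of the stock reserve an output, called a *hub*. For each action $\alpha$, give this hub $\alpha$-transitions to $p(\alpha)$ inputs, called its *$\alpha$-ports*. All ports are distinct. One further input is the initial state.

Fix a product $P$. Assign to each component $C$ a hub $H(C)$ according to the hypothesis, and to each exit of $C$ with label $\alpha$ its own $\alpha$-port of $H(C)$. Let $\phi$ map this port to $H(C')$, where $C'$ contains the target of the exit. Let $\phi$ map the initial state to the hub of the initial component. The product $P$ *uses* the transitions to the assigned ports and the edges of the paths that Lemma 9 selects for $\phi$. Guard each transition of $\mathcal T$ by an expression satisfied by exactly the products that use it.

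In $\mathcal T_P$, relate the component $C$ to $H(C)$ and to every node on a selected path ending in $H(C)$. Such a node, if it is not the hub, has exactly one transition, which is silent and leads to a node related to $C$. The transitions of $H(C)$ correspond to the exits of $C$, with equal labels and related targets. Hence we have a branching bisimulation between $\mathcal T_P$ and the contraction of $\mathcal S_P$, which relates the initial states.

Since the network is acyclic, a τ-cycle of $\mathcal T_P$ has to pass through hubs. Each passage from a hub to the next corresponds to a silent exit. So the cycle would yield a τ-cycle in the contraction, which is impossible. ∎

It remains to find a cheap stock. The obvious choice has, for $i=1,\dots,m+1$, the vector with all entries $\lfloor m/i\rfloor$. It serves every product, because the $i$-th heaviest component has weight at most $m/i$, and it costs $O(Km\log m)$. This suffices for bounded $K$. For large $K$ we improve on it by means of random vectors. Put
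$$\lambda=\lfloor(\log K)/16\rfloor,\qquad y=\lceil K^{1/4}\rceil .$$

**Lemma 11.** *Let $K$ exceed a suitable absolute constant, and let $h\ge K/\lambda$ be an integer. There are $x_1,\dots,x_{2h}\in\mathbb N^A$ with $\sum_i|x_i|\le4hK$ and the following property. For any $r_1,\dots,r_y\in\mathbb N^A$ with pairwise disjoint supports and $|r_j|\le2\lambda$, more than $h$ indices $i$ satisfy $x_i\ge r_j$ for some $j$.*

*Proof.* Choose all entries independently, with $\Pr[x_i(\alpha)\ge t]=2^{-t}$ for $t\in\mathbb N$. Each entry has mean 1. By Markov's inequality, $\sum_i|x_i|\le4hK$ with probability at least $1/2$.

For fixed $r_1,\dots,r_y$, the event $x_i\ge r_j$ has probability $2^{-|r_j|}\ge4^{-\lambda}\ge K^{-1/8}$. As the supports are disjoint, these events are independent over all $i$ and $j$. There are at most $4^h$ sets of $h$ indices, and at most $(K+1)^{2\lambda}$ choices for each $r_j$. So the required property fails with probability at most
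$$4^h\,(K+1)^{2\lambda y}\exp(-K^{-1/8}yh).$$
For large $K$ we have $K^{-1/8}y\ge4\ln4$ and $K^{-1/8}h\ge8\lambda\ln(K+1)$. Then each of the first two factors is at most $\exp(K^{-1/8}yh/4)$, and the whole expression is less than $1/2$. ∎

**Lemma 12.** *There is a stock of cost $O\big(\frac{mk}{\log k}\log\frac{2m}{k}\big)$ that serves the components of $\mathcal S_P$ for every product $P$.*

*Proof.* We may assume that $K$ exceeds a large absolute constant. We provide separate stocks for three ranges of weights.

*Weight at most $\lambda$.* Over all products, at most $(m+1)2^\lambda$ sets $C$ occur as components of such a weight. To see this, search $C$ from one of its states, scanning the outgoing transitions in $\mathcal S$ of the states found so far in a fixed order. For each transition record one bit, telling whether its target belongs to $C$, and continue only from targets that do. The search finds all of $C$ and scans at most $\lambda$ transitions. Hence the starting state and $\lambda$ bits determine $C$.

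For each such set, include the vector that counts, per action, all transitions of $\mathcal S$ with source in the set. The cost is at most $(m+1)2^\lambda(\lambda+1)=O(mK/\lambda)$.

*Weight above $m\lambda/K$.* A product has fewer than $K/\lambda$ such components. They are served by $\lfloor K/\lambda\rfloor$ copies of the vector $(m_\alpha)_{\alpha\in A}$, at cost $O(mK/\lambda)$.

*The remaining weights.* Each lies in an interval $(u\lambda,2u\lambda]$, where $u$ is a power of two with $1\le u<m/K$. There are at most $\log(2m/k)$ such values of $u$. It therefore suffices to serve the components with weight in one interval at cost $O(mK/\lambda)$.

Fix $u$ and put $h=\lceil m/(u\lambda)\rceil$. Then $h\ge K/\lambda$ and $huK=O(mK/\lambda)$, and a product has at most $h$ components with weight in the interval. Call an action *frequent* if $m_\alpha>m/\sqrt K$, and *rare* otherwise. At most $\sqrt K$ actions are frequent. With $x_1,\dots,x_{2h}$ as in Lemma 11, define
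$$p_i(\alpha)=\begin{cases}2u\lambda&\text{if $\alpha$ is frequent,}\\ u\,(1+x_i(\alpha))&\text{if $\alpha$ is rare.}\end{cases}$$
The stock consists of $p_1,\dots,p_{2h}$ and $\lfloor h/\lambda\rfloor$ *spare* vectors with all entries $2u\lambda$. Its cost is at most
$$2h\,(1+2u\lambda\sqrt K+uK)+4huK+(h/\lambda)(1+2u\lambda K)=O(huK).$$

Now fix a product. For each component $C$ with weight in the interval, let $r_C(\alpha)=\lfloor c_C(\alpha)/u\rfloor$ for rare $\alpha$, and $r_C(\alpha)=0$ for frequent $\alpha$. Then $|r_C|\le2\lambda$, and $x_i\ge r_C$ implies $p_i\ge c_C$. Take a maximal matching of components $C$ to indices $i$ with $x_i\ge r_C$. It uses at most $h$ indices, so every component with $r_C=0$ is matched.

No $y$ unmatched components have vectors $r_C$ with pairwise disjoint supports. Otherwise Lemma 11 would give an unused index with which to extend the matching. Take a maximal family of unmatched components with pairwise disjoint supports, and let $Z$ be the union of these supports. Then $Z$ consists of at most $2\lambda y$ actions, all rare, and every unmatched $C$ has $c_C(\alpha)\ge u$ for some $\alpha\in Z$.

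For a rare action $\alpha$, at most $m_\alpha/u\le h\lambda/\sqrt K$ components have $c_C(\alpha)\ge u$. So the number of unmatched components is at most $2\lambda^2yh/\sqrt K$, which is at most $h/\lambda$ for large $K$. The spare vectors serve them. ∎

We can now state the main result.

**Theorem 13.** *For all $2\le k\le m$, with absolute implied constants,*
$$\mathit{tr}(m,k)=\Theta\Big(\frac{mk}{\log k}\,\log\frac{2m}{k}\Big).$$

*Proof.* The lower bound is Theorem 8. The upper bound follows from Lemmas 10 and 12. The term $m\log m$ is absorbed, because $\log m=\log k+\log(m/k)$ and $\log k=O(k/\log k)$. ∎

The theorem also bears on the choice of equivalence. In the case study of [3], reduction changes the verdict for several liveness properties, since branching bisimulation ignores divergence. The usual remedy is divergence-preserving branching bisimulation, and Theorem 13 shows that for product lines it can be expensive. Take $k=m$, and let $\mathcal T$ be a divergence-free equivalent of the witness from Theorem 8. Then $\mathcal T$ has an equivalent with at most $m$ transitions. However, every equivalent that also preserves the absence of divergence in each product has $\Omega(m^2/\log m)$ transitions.

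## 6 The length of feature expressions

So far, guards were free. We now define the *length* of a Boolean formula as its number of occurrences of variables and constants. The *size* $\|\mathcal S\|$ of an FTS is its number of states plus the total length of its guards. Let $\mathit{sz}(n)$ be the least number such that every FTS of size at most $n$ has a divergence-free equivalent of size at most $\mathit{sz}(n)$.

An assignment to the variables $x_{ij}$, for $1\le i<j\le n$, describes an acyclic directed graph on $[n]$. Let $\mathrm{Reach}_n$ be the function that tells whether this graph has a path from 1 to $n$, and let $F(n)$ be the least length of a formula for it. Repeated squaring [19] gives $F(n)\le n^{O(\log n)}$. Since reachability is complete for nondeterministic logarithmic space, $F$ is polynomially bounded iff $\mathsf{NL}$ is contained in non-uniform $\mathsf{NC}^1$. This inclusion is generally believed to be false.

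Let $\mathcal D_n$ be the FTS with features $x_{ij}$, all sets of features as products, states $0,1,\dots,n$, initial state 1, and transitions
$$i\xrightarrow{\tau|x_{ij}}j\quad(1\le i<j\le n),\qquad j\xrightarrow{\tau|\mathit{true}}1\quad(2\le j\le n),\qquad j\xrightarrow{a_j|\mathit{true}}0\quad(1\le j\le n).$$
It has size $O(n^2)$. Below, the *depth* of a formula is the nesting depth of conjunctions and disjunctions of arbitrary arity, with negations pushed to the variables.

The states of a divergence-free equivalent of $\mathcal D_n$ provide a list of candidates for the set of reachable vertices, much like the help bits of [16]. The point of the next lemma is that a candidate can be checked locally.

**Lemma 14.** *Let $n\ge2$, and let $\mathcal T=(Q,\theta',q_*)$ be a divergence-free FTS equivalent to $\mathcal D_n$. Then $\mathrm{Reach}_n$ has a formula of length $O(n^2\|\mathcal T\|)$. If the guards of $\mathcal T$ have depth at most $d$, this formula has depth at most $d+5$.*

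*Proof.* For $q\in Q$, put $\gamma_{q,j}=\bigvee_{q'}\theta'(q,a_j,q')$, where the disjunction ranges over the $a_j$-transitions of $q$. Consider
$$\Phi=\bigvee_{q\in Q}\Big(\gamma_{q,n}\wedge\bigwedge_{j=2}^n\Big(\neg\gamma_{q,j}\vee x_{1j}\vee\bigvee_{1<i<j}(\gamma_{q,i}\wedge x_{ij})\Big)\Big).$$
Each $\gamma_{q,j}$ occurs at most $n$ times, and there are $O(n^2)$ further occurrences of variables for each $q$. This gives the bound on the length. The bound on the depth can be read off from $\Phi$.

Suppose that $P$ satisfies the disjunct for $q$. By induction on $j\ge2$, if $P\models\gamma_{q,j}$ then $j$ is reachable from 1 in the graph described by $P$. In particular, $n$ is reachable.

Conversely, let $C$ be the set of vertices reachable from 1 in this graph, and suppose $n\in C$. Because of the silent transitions back to 1, the set $C$ is the initial component of the projection of $\mathcal D_n$ for $P$. It has no silent exits. Let $q$ be a bottom state for $C$ in $\mathcal T_P$. If $j\in C$, then $P\models\gamma_{q,j}$ by Lemma 2. If $j\notin C$, then $P\not\models\gamma_{q,j}$, since $q$ is bisimilar to the states of $C$, which cannot perform $a_j$ after any number of silent steps. Every $j\in C\setminus\{1\}$ has a predecessor in $C$, so $P$ satisfies the disjunct for $q$. ∎

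**Theorem 15.** *There is a constant $c$ such that, for all $n\ge2$,*
$$\mathit{sz}(n)\le c\,n^5F(n^2)\qquad\text{and}\qquad F(n)\le c\,n^2\,\mathit{sz}(cn^2).$$
*The first bound is achieved without adding states. In particular, $\mathit{sz}(n)\le n^{O(\log n)}$, and $\mathit{sz}$ is polynomially bounded iff $\mathsf{NL}$ is contained in non-uniform $\mathsf{NC}^1$.*

*Proof.* The second inequality follows from Lemma 14. For the first, let $\|\mathcal S\|\le n$, and order the states with the initial state first. Reachability in a directed graph on $n$ vertices is an instance of $\mathrm{Reach}_{n^2}$: take $n$ layers of copies of the vertices, and let each step either follow an edge or stay at the same vertex. By substituting the guards of the τ-transitions, we can express $s\Rightarrow t$ by a formula of length at most $nF(n^2)$.

Hence there is a formula $\mathit{rep}(u,s)$ of length $O(n^2F(n^2))$ that holds for $P$ iff $u$ is the least state in the component of $s$ in $\mathcal S_P$. Keep the states and the initial state of $\mathcal S$. Put $\theta'(u,\tau,u)=\mathit{false}$, and in all other cases
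$$\theta'(u,\alpha,v)=\bigvee_{s\xrightarrow{\alpha|\psi}t}\mathit{rep}(u,s)\wedge\psi\wedge\mathit{rep}(v,t).$$
Up to isolated states, each projection of the new FTS is the contraction of the corresponding projection of $\mathcal S$. There are at most $n^2$ pairs $(u,v)$ and at most $n$ transitions of $\mathcal S$, so the size is $O(n^5F(n^2))$. ∎

For guards in a normal form, the lower bound needs no complexity assumption.

**Corollary 16.** *Fix $d\geq1$. Every divergence-free equivalent of $\mathcal D_n$ whose guards have depth at most $d$ has size $2^{\Omega(n^{1/(d+4)})}$. With $d=2$, this applies to guards in disjunctive or conjunctive normal form.*

*Proof.* The parity of $t=\lfloor(n-1)/2\rfloor$ variables is obtained from $\mathrm{Reach}_n$ by substituting literals and constants, using a layered graph with two vertices per variable. By Håstad's theorem [12], circuits of fixed depth $\delta$ for the parity of $t$ variables have size $2^{\Omega(t^{1/(\delta-1)})}$. Apply this with $\delta=d+5$ to the formula of Lemma 14. ∎

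## 7 Concluding remarks

We have determined the cost of eliminating τ-cycles from an FTS. The elimination can be impossible modulo the coherent equivalence. Otherwise, it needs up to $\Theta(m^2/\log m)$ transitions, with a tight bound for every alphabet size between 2 and $m$. When guards are counted, it is as expensive as writing formulas for directed reachability, up to a polynomial.

These bounds concern the size of the result, so they apply to every algorithm that begins by constructing a divergence-free FTS. They do not exclude lifting the techniques of [11] in another way, for instance by keeping the components in a symbolic form as in [4, 17].

Some questions remain. The upper bound of Theorem 13 is an existence result, and its guards may be long. We have not shown that it can be attained together with the upper bound of Theorem 15. Also, our constructions make each projection free of τ-cycles, while cycles whose guards no single product satisfies may remain. If these are forbidden too, our lower bounds still apply, but the exact cost is open. Finally, it would be useful to know whether Corollary 16 has an analogue for guards given as binary decision diagrams.
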